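# Bessel's Inequality Explains Why Gradient Descent Fails on High-frequency Functions and Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient method cannot identify its target if the gradient of the loss hardly depends on which target was chosen. Takhanov, Tezekbayev, Pak, Bolatov and Assylbekov established this obstruction for the waves $\psi(ax)$, $0\le a<A$, and for the map $x\to ax \bmod p$ and its bits. They bounded the variance of the gradient by $\tilde{\mathcal O}(A^{-1/2})$ and $\tilde{\mathcal O}(p^{-1/2})$, using two different arguments.

We derive all of these bounds from one short argument: expand the periodic function in characters, apply Bessel's inequality to the dilates of each character, and add. It also gives the better rates $\tilde{\mathcal O}(1/A)$ and $\tilde{\mathcal O}(1/p)$, which are optimal up to logarithmic factors.

**Keywords:** variance of the gradient · barren plateau · periodic functions · modular multiplication · Bessel's inequality

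## 1 Introduction

A network trained by gradient descent sees its target only through the gradient of the loss. One can therefore show that a class of targets is hard by drawing the target at random and proving that the gradient has a very small variance. This situation is known as a barren plateau. For an orthonormal class, such as the parities, Bessel's inequality bounds the variance by a multiple of the reciprocal of the size of the class [3].

Takhanov et al. [1] studied two classes that are not orthogonal. One consists of the waves $\psi(ax)$, where $\psi$ is periodic and has bounded variation. The other comes from multiplication modulo a prime, an operation familiar from experiments on grokking [14]. Their proofs use the Boas–Bellman inequality, which requires a bound on the sum of all squared pairwise correlations. For waves, they obtain this bound from the Koksma–Hlawka and Erdős–Turán–Koksma inequalities on a two-dimensional torus. For modular multiplication, they use a convolution inequality on $\mathbb Z_p^*$ and several pages of trigonometric estimates.

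We avoid estimating pairwise correlations. Although the dilates of $\psi$ need not be orthogonal, the dilates of each nonconstant Fourier mode are. The standard deviation of the gradient obeys the triangle inequality in $\psi$, so the modes can be treated one at a time. What remains is an integration by parts on the real line and a geometric series on $\mathbb Z_p$.

Section 2 states the bounds of [1] and our improvements. Section 3 treats waves, and Sections 4 and 5 treat modular multiplication. Section 6, which the main proofs do not need, recovers the lower bounds on the statistical query (SQ) dimension.

### 1.1 Related Work

The reduction of the gradient to a correlation (Lemma 2) and the use of Bessel's inequality are due to Shalev-Shwartz, Shamir and Shammah [3]. Shamir [4] used the Fourier series of $\psi$ to study waves in high dimension. Malach and Shalev-Shwartz [5] related the variance of a class to an operator norm. Takhanov [6] later developed a different approach, based on almost pairwise independence.

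The closest work in the discrete case is [2]. It bounds the spectral norm of the matrix $[(-1)^{ax \bmod p}]$ by $\mathcal O(\sqrt p\log p)$ through the expansion and triangle inequality used here, and a similar expansion appears in [1]. Both papers then pass through the Boas–Bellman inequality. For the last bit, our proof is essentially that of [2] with this passage removed.

Lemma 5 is the classical completion estimate behind the Pólya–Vinogradov inequality [12]. Expanding a bit modulo a power of two and then changing the modulus is an idea of Laity and Shani [9] (see also [10]). They used it to reprove a Fourier concentration theorem of Morillo and Ràfols [11].

On the real line, systems of dilated functions are usually studied by bounding correlations in terms of greatest common divisors and estimating the resulting sums [8]. Lewko and Radziwiłł [7, Theorem 5] split the Fourier series in two. They treat one part by the triangle inequality, as we do, and the other by moments of a random Euler product. By duality, their theorem would replace the logarithm in Theorem 1 by $\log\log A$. We split the series at frequency $A$, which makes the second part trivial.

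None of these results is assumed below. We use only Fourier inversion, Parseval's identity, and the Bessel and Cauchy–Schwarz inequalities.

### 1.2 Notation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb Z_q=\{0,\dots,q-1\}$. Throughout, $p>2$ is prime, $\mathbb Z_p^*=\{1,\dots,p-1\}$, and $a\cdot x=ax \bmod p$. We write $x\sim S$ for uniform sampling, $[\,\cdot\,]$ for the Iverson bracket, and $[x]_r$ for the $r$th least significant bit of $x$. The notation $X\ll Y$ means $X\le CY$ with an absolute constant $C$. Logarithms without a subscript are natural. The variance of a vector is the sum of the variances of its coordinates.

On $G=\mathbb T$ or $G=\mathbb Z_p$, put $\langle f,u\rangle=\mathbb E_{x\sim G}[f(x)\overline{u(x)}]$ and $\|f\|^2=\langle f,f\rangle$. Let $e(\theta)=e^{2\pi {\rm i}\theta}$. The characters are $e_k(x)=e(kx)$, $k\in\mathbb Z$, on $\mathbb T$, and $e_k(x)=e(kx/p)$, $k\in\mathbb Z_p$, on $\mathbb Z_p$. In both cases $\widehat f(k)=\langle f,e_k\rangle$.

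## 2 Main results

We keep the setting of [1]. Let $\eta(\mathbf w,x)$ be a real-valued model with weights $\mathbf w\in\mathbb R^s$ and input $x\in G$. Fix $\mathbf w$, assume that $\eta(\mathbf w,\cdot)$ and the functions $g_i=\partial_{w_i}\eta(\mathbf w,\cdot)$ lie in $L_2(G)$, and put $\|g\|^2=\sum_i\|g_i\|^2$. As in [1], gradients are computed by the chain rule under the expectation.

Let $\psi:\mathbb R\to\mathbb R$ be 1-periodic, with finite total variation $\|\psi\|_{BV}$ on $[0,1]$. For the class $\mathcal H_A=\{\psi(ax)\}_{a\in\mathbb Z_A}$, define
$$
{\rm Var}(\mathcal H_A,\mathbf w)={\rm Var}_{a\sim\mathbb Z_A}\Big[\nabla_{\mathbf w}\,\mathbb E_{x\sim[0,1]}\big(\psi(ax)-\eta(\mathbf w,x)\big)^2\Big].
$$
For $t:\mathbb Z_p\to\mathbb R$ and the class $\mathring{\mathcal H}_p=\{t(a\cdot x)\}_{a\in\mathbb Z_p^*}$, define
$$
{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)={\rm Var}_{a\sim\mathbb Z_p^*}\Big[\nabla_{\mathbf w}\,\mathbb E_{x\sim\mathbb Z_p^*}L\big(t(a\cdot x),\eta(\mathbf w,x)\big)\Big].
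$$
This quantity does not depend on $t(0)$, so we may choose that value freely.

The loss is either the square loss $L(y,z)=(y-z)^2$ or, for labels $y=\pm1$, a classification loss $L(y,z)=l(yz)$ with $l$ 1-Lipschitz. Where $l$ is not differentiable, $l'$ may be given any value in $[-1,1]$.

The main result of [1] consists of its Theorems 1, 17 and 18, in the arXiv numbering. The table lists their bounds on the variance next to ours, omitting the factor $\|g\|^2$ and absolute constants.

| Target | Bound in [1] | Bound proved here |
|---|---|---|
| $\psi(ax)$ | $\Vert\psi\Vert_{BV}^2\dfrac{(1+\log A)^{5/2}}{\sqrt A}$ | $\Vert\psi\Vert_{BV}^2\dfrac{(2+\log A)^2}{A}$ (Theorem 1) |
| standardized $a\cdot x$ | $\dfrac{\log p}{\sqrt p}$ | $\dfrac{\log^2p}{p}$ (Theorem 6) |
| $(-1)^{[a\cdot x]_r}$ | $\dfrac{r(\log_2p+1-r)}{\sqrt p}$ | the same bound, and also $\dfrac{r^2\log^2p}{p}$ (Theorem 7) |

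Each entry of the last column implies the entry to its left.

**Remark 1.** The exponents of $A$ and $p$ are optimal. Take $\psi(x)=\cos2\pi x$, $\eta(w,x)=w\psi(x)$ and $A\ge2$. The gradient is $w-[a=1]$, and its variance is $(A-1)/A^2$.

Similarly, let $t$ have mean $0$ and mean square $1$ on $\mathbb Z_p^*$, as the standardized output and the last bit do. The function $a\to\mathbb E_{x\sim\mathbb Z_p^*}[t(a\cdot x)t(x)]$ has mean $0$ and equals $1$ at $a=1$. So for $\eta(w,x)=wt(x)$, with the square loss or with $l(z)=z$, the variance of the gradient is at least $1/(p-1)$.

## 3 Waves on the real line

**Theorem 1.** *For every integer $A\ge1$,*
$$
{\rm Var}(\mathcal H_A,\mathbf w)\le 2\,\|g\|^2\,\|\psi\|_{BV}^2\,\frac{(2+\log A)^2}{A}.
$$

The proof rests on two observations. We state them for both domains, since Section 4 uses them too.

**Lemma 2.** *For either loss, there are numbers $b_i$ and real functions $u_i$, independent of the target $h$, such that $|u_i|\le2|g_i|$ pointwise and*
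$$
\partial_{w_i}\mathbb E_x\,L\big(h(x),\eta(\mathbf w,x)\big)=b_i+\mathbb E_x[h(x)u_i(x)].
$$

*Proof.* In both cases $\partial_zL(y,z)=\alpha(z)+y\beta(z)$ with $|\beta|\le2$. For the square loss this derivative is $2z-2y$. For $y=\pm1$,
$$
y\,l'(yz)=\frac{l'(z)-l'(-z)}2+y\,\frac{l'(z)+l'(-z)}2 .
$$
Take $b_i=\mathbb E_x[\alpha(\eta)g_i]$ and $u_i=\beta(\eta)g_i$. ∎

Let $n=A$ if $G=\mathbb T$, and $n=p$ if $G=\mathbb Z_p$. For $f\in L_2(G)$ and $1\le a<n$, write $f_a(x)=f(ax)$. Multiplication by $a$ preserves the uniform measure on $G$, so $\|f_a\|=\|f\|$. Define
$$
N(f)=\sup_{\|u\|\le1}\Big(\sum_{a=1}^{n-1}|\langle f_a,u\rangle|^2\Big)^{1/2}.
$$

**Lemma 3.** *$N$ is a seminorm, and $N(f)\le\sqrt n\,\|f\|$. If $f_1,\dots,f_{n-1}$ are pairwise orthogonal, then $N(f)\le\|f\|$. In particular, $N(e_k)\le1$ for $k\ne0$.*

*Proof.* The vector $(\langle f_a,u\rangle)_a$ is linear in $f$, so $N$ is a seminorm. The two bounds are the Cauchy–Schwarz and Bessel inequalities. For $k\neq0$, the dilates of $e_k$ are the characters $e_{ka}$. These are distinct (on $\mathbb Z_p$, because $p$ is prime), and hence orthonormal. ∎

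*Proof of Theorem 1.* Put $V=\|\psi\|_{BV}$. By Lemma 2, adding a constant to $\psi$ shifts the gradient by a vector independent of $a$. We may therefore assume $\widehat\psi(0)=0$. Then $|\psi(0)|=\big|\int_0^1(\psi(0)-\psi(x))\,dx\big|\le V$.

Apply Lemma 2, bound each variance by a second moment, and separate the term $a=0$:
$$
{\rm Var}(\mathcal H_A,\mathbf w)\le\frac1A\sum_{i=1}^s\sum_{a=0}^{A-1}\big(\mathbb E_x[\psi(ax)u_i(x)]\big)^2\le\frac{4\|g\|^2}{A}\big(V^2+N(\psi)^2\big). \tag{1}
$$
For $k\ne0$, integration by parts gives
$$
|\widehat\psi(k)|=\frac1{2\pi|k|}\Big|\int_0^1e(-kx)\,d\psi(x)\Big|\le\frac V{2\pi|k|}.
$$
Write $\psi=\sum_{0<|k|\le A}\widehat\psi(k)e_k+\rho$. By Parseval's identity, $\|\rho\|^2=\sum_{|k|>A}|\widehat\psi(k)|^2\le V^2/(\pi^2A)$. Lemma 3 now gives
$$
N(\psi)\le\sum_{0<|k|\le A}|\widehat\psi(k)|+\sqrt A\,\|\rho\|\le\frac V\pi\,(2+\log A). \tag{2}
$$
Substituting (2) into (1) proves the theorem. ∎

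**Remark 2.** The number $N(f)^2$ is the largest eigenvalue of the Gram matrix of the dilates of $f$. The argument of [1] bounds this eigenvalue through the Frobenius norm, which is at least $\sqrt{n-1}\,\|f\|^2$ even for an orthogonal family. This accounts for the square root lost there.

## 4 Periodic functions on $\mathbb Z$

On $\mathbb Z_p$ the Fourier expansion is finite, so there is no remainder to estimate. Put
$$
\Lambda(t)=\sum_{k\ne0}|\widehat t(k)|.
$$
This is a seminorm that vanishes on constants.

**Theorem 4.** *For either loss,*
$$
{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)\ll\|g\|^2\,\frac{\Lambda(t)^2}{p}.
$$

*Proof.* Take $u_i$ from Lemma 2. Set $v_i=\frac p{p-1}u_i$ on $\mathbb Z_p^*$ and $v_i(0)=0$. Then $\|v_i\|\le3\|g_i\|$, and the $i$th coordinate of the gradient is $b_i+\langle t_a,v_i\rangle$.

Subtracting a constant $c$ from $t$ does not change the variance of $\langle t_a,v_i\rangle$. Bounding this variance by a second moment, we obtain for every real $c$
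$$
{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)\le\frac{9\|g\|^2}{p-1}\,N(t-c)^2. \tag{3}
$$
For $c=\widehat t(0)$ we have $t-c=\sum_{k\ne0}\widehat t(k)e_k$, so $N(t-c)\le\Lambda(t)$ by Lemma 3. ∎

## 5 Applications of Theorem 4 to modular multiplication

A single classical estimate bounds $\Lambda(t)$ for all our targets.

**Lemma 5.** *Let $q\ge2$ be an integer, let $\theta\in\mathbb R$, and let $I\subseteq\{0,\dots,q-1\}$ be a set of consecutive integers. There are coefficients $c_k$ such that*
$$
[x\in I]\,e(\theta x)=\sum_{k=0}^{q-1}c_k\,e(kx/q)\quad\text{for }x=0,\dots,q-1,\qquad\text{and}\qquad\sum_{k=0}^{q-1}|c_k|\le3+\log q .
$$

*Proof.* By Fourier inversion, $c_k=\frac1q\sum_{x\in I}e((\theta-k/q)x)$. In particular $|c_k|\le1$. Let $d_k$ be the distance from $\theta-k/q$ to the nearest integer. If $d_k>0$, summing the geometric series gives
$$
|c_k|\le\frac1{q\sin(\pi d_k)}\le\frac1{2qd_k}.
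$$
The points $\theta-k/q$ are spaced $1/q$ apart on $\mathbb T$. So for each integer $j\ge0$, at most two indices $k$ satisfy $j\le qd_k<j+1$. Hence $\sum_k|c_k|\le2+\sum_{j=1}^q\frac1j\le3+\log q$. ∎

### 5.1 The whole output

The standard deviation of $x\sim\mathbb Z_p^*$ is $\sigma=\sqrt{p^2/12-p/6}$. Since $p\ge3$, we have $\sigma\ge p/6$.

**Theorem 6.** *For $t(x)=(x-p/2)/\sigma$ and the square loss,*
$$
{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)\ll\|g\|^2\,\frac{\log^2p}{p}.
$$

*Proof.* On $\mathbb Z_p$ we have $x=\sum_{j=1}^{p-1}[x\ge j]$. Lemma 5, with $q=p$ and $\theta=0$, applies to each summand. Thus $\Lambda(t)\le p(3+\log p)/\sigma\ll\log p$, and Theorem 4 finishes the proof. ∎

### 5.2 Specific bits

The elements of $\mathbb Z_p$ have $\lceil\log_2p\rceil$ bits, and the next theorem covers all of them.

**Theorem 7.** *Let $1\le r\le\lceil\log_2p\rceil$ and $t(x)=(-1)^{[x]_r}=1-2[x]_r$. For either loss,*
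$$
{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)\ll\|g\|^2\min\Big\{\frac{r^2\log^2p}{p},\ \frac{r(\log_2p+1-r)}{\sqrt p}\Big\}.
$$

*Proof.* We use Lemma 5 twice. On $\{0,\dots,2^r-1\}$, the bit $[x]_r$ is the indicator of the upper half. The lemma with $q=2^r$ and $\theta=0$ gives
$$
[x]_r=\sum_{j=0}^{2^r-1}c_j\,e(jx/2^r),\qquad\sum_j|c_j|\le3+r .
$$
Both sides have period $2^r$, so the identity holds for all integers $x\ge0$.

The lemma with $q=p$, $I=\mathbb Z_p$ and $\theta=j/2^r$ shows that each function $e(jx/2^r)$, restricted to $\{0,\dots,p-1\}$, has $\Lambda\le3+\log p$. Therefore
$$
\Lambda(t)\le2(3+r)(3+\log p),
$$
and Theorem 4 gives the first bound.

If $2^r<p$, the second bound follows from the first, because $r\log^2p\ll\sqrt p$ and $\log_2p+1-r>1$.

There remains the leading bit, $2^{r-1}<p<2^r$, for which $\log_2p+1-r$ can be close to zero. Here $[x]_r$ is the indicator of the single interval $I=\{2^{r-1},\dots,p-1\}$. Lemma 5 gives $\Lambda(t)\ll\log p\le r$.

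Moreover, for $y\ne0$, the dilates of the point mass $\delta_y(x)=[x=y]$ have disjoint supports. So $N(\delta_y)\le p^{-1/2}$ by Lemma 3, and $N(t-1)\le2|I|/\sqrt p$. Theorem 4 and inequality (3) with $c=1$ yield
$$
{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)\ll\|g\|^2\min\Big\{\frac{r^2}{p},\frac{|I|^2}{p^2}\Big\}\le\|g\|^2\,\frac r{\sqrt p}\cdot\frac{|I|}p .
$$
Finally, $|I|/p=1-2^{r-1}/p\le\log(p/2^{r-1})\le\log_2p+1-r$. ∎

## 6 The SQ dimension and the seminorm $N$

In [1], the correlation sums also give lower bounds on the SQ dimension. These bounds follow from our estimates as well. Recall from [13] that the SQ dimension of a class of $\pm1$-valued functions is the largest $d$ for which some $d$ members have pairwise correlations at most $1/d$ in absolute value.

**Lemma 8.** *Let $h_1,\dots,h_M$ be $\pm1$-valued, with $\sum_b(\mathbb E[h_ah_b])^2\le\lambda$ for every $a$. Then their SQ dimension is at least $d=\lfloor(M/\lambda)^{1/3}\rfloor$.*

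*Proof.* We may assume $d\ge2$. Choose indices one at a time. After choosing $a$, discard every $b$ with $|\mathbb E[h_ah_b]|>1/d$, including $a$ itself. Each step discards at most $\lambda d^2$ indices. Since $(d-1)\lambda d^2<M$, we can make $d$ choices. ∎

Let $\psi$ be $\pm1$-valued with mean zero, and let $A\ge2$. Lemma 8 applies to $\psi_1,\dots,\psi_{A-1}$ with $\lambda=N(\psi)^2$, which is bounded by (2).

For the last bit, take $t(x)=[x\ge1]\,e(x/2)$. It has mean zero, so $N(t)\le3+\log p$ by Lemmas 3 and 5. Correlations over $\mathbb Z_p^*$ equal $\frac p{p-1}\langle t_a,t_b\rangle$, so Lemma 8 applies with $\lambda\ll\log^2p$.

Under the uniform distributions, these two cases give
$$
\text{SQ-dim}(\mathcal H_A)+1\gg\frac{A^{1/3}}{(\|\psi\|_{BV}\log A)^{2/3}},\qquad
\text{SQ-dim}(\mathring{\mathcal H}_p)+1\gg\frac{p^{1/3}}{\log^{2/3}p}.
$$

## 7 Conclusions and open problems

The barren plateaus for waves and for modular multiplication have a common cause. Up to a small remainder, each periodic function is a combination of characters with small total weight, and the dilates of a nontrivial character are orthogonal. This proves the three variance bounds of [1]. It also settles, up to logarithmic factors, the question raised there of whether the variance decays as the reciprocal of the size of the class.

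We have not determined the correct logarithmic factors on $\mathbb Z_p$. For the whole output and for the last bit, the worst case of $p\,{\rm Var}(\mathring{\mathcal H}_p,\mathbf w)/\|g\|^2$ lies between a positive constant and $\mathcal O(\log^2p)$. For the middle bits our upper bound is $\mathcal O(\log^4p)$, and we do not know whether these bits really behave differently.

## References

[1] R. Takhanov, M. Tezekbayev, A. Pak, A. Bolatov, Z. Assylbekov. Gradient descent fails to learn high-frequency functions and modular arithmetic. *Machine Learning*, 2025. arXiv:2310.12660.

[2] R. Takhanov, M. Tezekbayev, A. Pak, A. Bolatov, Z. Kadyrsizova, Z. Assylbekov. Intractability of learning the discrete logarithm with gradient-based methods. *ACML 2023*, PMLR 222, 1321–1336. arXiv:2310.01611.

[3] S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017. arXiv:1703.07950.

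[4] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR* 19, 2018.

[5] E. Malach, S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. arXiv:2008.08059.

[6] R. Takhanov. The informativeness of the gradient revisited. arXiv:2505.22158.

[7] M. Lewko, M. Radziwiłł. Refinements of Gál's theorem and applications. arXiv:1408.2334.

[8] C. Aistleitner. Metric number theory, lacunary series and systems of dilated functions. arXiv:1306.3315.

[9] J. Laity, B. Shani. On sets of large Fourier transform under changes in domain. arXiv:1610.04330.

[10] S. D. Galbraith, J. Laity, B. Shani. Finding significant Fourier coefficients: clarifications, simplifications, applications and limitations. arXiv:1607.01842.

[11] P. Morillo, C. Ràfols. The security of all bits using list decoding. *PKC*, 2009.

[12] H. Davenport. *Multiplicative Number Theory*, 3rd ed., Chapter 23. Springer, 2000.

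[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[14] A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
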